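# Stability and Convergence of Actor-Critic Learning in Feudal Hierarchies

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a feudal hierarchy, the high level learns in an environment that the low level keeps changing. Carvalho, Melo and Santos proved that tabular TD(0) and Q-learning converge at the high level if the low-level policy converges, and left actor-critic methods open. We extend their theorem to tabular one-step critics with Robbins–Monro rates, coupled with any *monotone* actor. Such an actor asymptotically takes no probability away from goals that the critic clearly ranks on top. Let $\gamma$ be the high-level discount factor, and let the relative learning rates of the critic fluctuate by at most a factor $\kappa$. If $\kappa\gamma<1$, the asymptotic error of the critic is at most a constant times that of the low level, which need not converge. If the low level converges, $\kappa\gamma\le1$ gives convergence with probability 1. The limit is optimal if the actor eventually follows every persistent ranking. These results need no relation between the speeds of actor and critic. The threshold is exact for this class of actors. For $\gamma>1/2$, the constant must grow exponentially with the number of states.

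## 1 Introduction

A feudal hierarchy [8] divides a task between a high-level agent, which chooses goals, and a low-level agent, which pursues them. When both learn at once, the outcome of choosing a goal changes over time. Carvalho, Melo and Santos [5, Theorem 2] showed that high-level TD(0) and Q-learning nevertheless converge with probability 1 (w.p. 1), provided the low-level policy converges. They proposed high-level actor-critic methods as the next case to study.

That case has an added difficulty. TD(0) and Q-learning each follow a contraction, which forgets old errors. An actor stores past errors in its policy and feeds them back to the critic. Even in a fixed environment, asynchronous evaluation and improvement can cycle [19]. The classical remedy is to make one component infinitely slower than the other [13, 3].

In this work, we let the actor move at any speed, separately at each state. We ask that it respect the critic's ranking of the goals, and that the critic's relative rates fluctuate by at most a factor $\kappa$. For tabular critics with Robbins–Monro rates, we (i) bound the high-level error linearly in the low-level error when $\kappa\gamma<1$, without assuming that the low level converges; (ii) show that the constant in this bound is necessarily exponential when $\gamma>1/2$, in contrast with Q-learning; (iii) prove convergence over any convergent low level when $\kappa\gamma\le1$; (iv) construct a cycling example for every $\kappa\gamma>1$. For slow or asymptotically greedy actors no condition on $\kappa$ is needed, so the theorem of [5] is a special case.

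## 2 Background

We follow the model of [5]. The state space $\mathcal X$ and goal space $\Omega$ are finite, and $\gamma\in(0,1)$ is the *high-level* discount factor. A goal $\omega$ issued at $x$ starts a low-level episode, which returns a total reward $R$ and a final state $y$. Under a low-level policy $\pi^l$, the reward has mean $r^h(\pi^l)(x,\omega)$ and the final state has law $P^h(\pi^l)(\cdot\mid x,\omega)$.

Episode lengths are geometric in [5]. We allow any independent length with finite second moment. Primitive rewards have bounded variance, so $R$ has uniformly bounded variance, and $|r^h|\le r_{\max}$ for some $r_{\max}>0$. We put $H=r_{\max}/(1-\gamma)$ and write $\|\cdot\|$ for the maximum norm.

Let $\mathcal F_t$ be the information available when episode $t$ starts. The episode uses an $\mathcal F_t$-measurable policy $\pi^l_t$, produced by any algorithm. Write $r_t=r^h(\pi_t^l)$ and $P_t=P^h(\pi_t^l)$. Fix a reference low-level policy $\pi^l$, possibly random, with high-level model $(r,P)$. The *low-level error* is
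$$\varepsilon=\limsup_{t}\ \max_{x,\omega}\Big(|r_t(x,\omega)-r(x,\omega)|+H\,\|P_t(\cdot\mid x,\omega)-P(\cdot\mid x,\omega)\|_1\Big).$$
Coupling two episodes until their first different action shows that $\varepsilon$ is at most a constant times $\limsup_t\|\pi_t^l-\pi^l\|$. In particular, $\varepsilon=0$ if $\pi^l_t\to\pi^l$, as in [5, Theorem 1].

For learning rates $\alpha_t(i)\in[0,1]$ on a finite index set, define the *clocks*
$$\tau_i(s,t)=\sum_{s\le u<t}\alpha_u(i).$$
A *round* starting at $s$ ends at the first $t$ with $\min_i\tau_i(s,t)\ge1/2$. We use a standard estimate (cf. [1]). Suppose that during a round
$$|y_{u+1}(i)|\le(1-\alpha_u(i))|y_u(i)|+\alpha_u(i)(\gamma\|y_u\|+c),$$
and let $D_u=(\|y_u\|-c/(1-\gamma))^+$. Then
$$D_u\le D_s\quad(s\le u\le t),\qquad D_t\le\big(\gamma+(1-\gamma)e^{-1/2}\big)D_s.\tag{1}$$
The first inequality follows by induction. For the second, note that $\gamma\|y_u\|+c\le c/(1-\gamma)+\gamma D_s$, and that each initial value retains weight at most $e^{-1/2}$.

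## 3 Feudal actor-critic learning

The high level keeps a policy $\pi_t$, the actor, and a table $Z_t\in\mathbb R^I$, the critic. Both, as well as the rates $\alpha_t$, are $\mathcal F_t$-measurable.

**The critic.** We treat two critics together. The *action-value critic* has $I=\mathcal X\times\Omega$ and update
$$Z_{t+1}(x,\omega)=Z_t(x,\omega)+\alpha_t(x,\omega)\Big(R+\gamma\sum_{\omega'}\pi_t(\omega'\mid y)Z_t(y,\omega')-Z_t(x,\omega)\Big).$$
The *state-value critic* has $I=\mathcal X$ and update
$$Z_{t+1}(x)=Z_t(x)+\alpha_t(x)\big(R+\gamma Z_t(y)-Z_t(x)\big).$$
In the second case the goal is drawn, given $\mathcal F_t$, from a policy $b_t$ with $b_t-\pi_t\to0$. Each updated index uses a sample $(R,y)$ generated from that index under $\pi^l_t$. Along a single trajectory, $\alpha_t$ vanishes except at the visited index.

**Assumption 1.** W.p. 1, $\sum_t\alpha_t(i)=\infty$ and $\sum_t\alpha_t(i)^2<\infty$ for every $i\in I$.

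The critic assigns *scores* $q_t(x,\omega)$ to the goals. The table defines them, together with the score map $q$ and the Bellman operator $F$ of the reference model. We write $v(\pi,Z)(x)=\sum_\omega\pi(\omega\mid x)\,q(Z)(x,\omega)$.

| Critic | $q_t$ | $q(Z)$ | $F(\pi,Z)$ | $\nu$ |
|---|---|---|---|---|
| action-value | $Z_t$ | $Z$ | $r+\gamma Pv(\pi,Z)$ | $1$ |
| state-value | $r_t+\gamma P_tZ_t$ | $r+\gamma PZ$ | $v(\pi,Z)$ | $\gamma$ |

The maps $Z\mapsto q(Z)$ and $v\mapsto F$ preserve order. They multiply constant shifts by $\nu$ and $\gamma/\nu$, respectively, so both are nonexpansive. The operators $F(\pi,\cdot)$ and $F^*=\max_\pi F(\pi,\cdot)$ are $\gamma$-contractions. Their fixed points $Z^\pi$ and $Z^*$ are the value of $\pi$ and the optimal value in the reference model.

**Definition 1.** The rates are *$\kappa$-balanced* if there are weights $\rho_i>0$ such that, w.p. 1, for all $i,j\in I$ and $L>0$,
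$$\tau_j(s,t)/\rho_j\le\kappa\,\tau_i(s,t)/\rho_i+o(1)$$
as $s\to\infty$, uniformly over $t\ge s$ with $\tau_i(s,t)\le L$. We put $w=\max_i\rho_i/\min_i\rho_i$.

Unequal but steady rates are 1-balanced. The factor $\kappa$ measures only their fluctuation.

**The actor.** A set $B\subseteq\Omega$ *leads by $\delta$* in $g\in\mathbb R^\Omega$ if $g(\omega)\ge g(\omega')+\delta$ for all $\omega\in B$ and $\omega'\notin B$.

**Definition 2.** The actor is *monotone* if, w.p. 1, for every $\delta>0$ there is a time $T$ with the following property. Whenever $T\le s\le t$ and $B$ leads by $\delta$ in $q_u(x,\cdot)$ for all $u\in[s,t]$,
$$\pi_t(B\mid x)\ge\pi_s(B\mid x)-\delta.$$
It is *responsive* if, w.p. 1, $\pi_t(B\mid x)\to1$ for every nonempty $B$ that leads by some fixed $\delta>0$ in $q_t(x,\cdot)$ for all large $t$.

We single out two extreme regimes, each required to hold w.p. 1. The actor is *slow* if $\|\pi_t-\pi_s\|\to0$ as $s\to\infty$, uniformly over $t\ge s$ with $\min_i\tau_i(s,t)\le1$. It is *greedy in the limit* if, for all $x$,
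$$\max_\omega q_t(x,\omega)-\sum_\omega\pi_t(\omega\mid x)q_t(x,\omega)\to0.$$

### 3.1 Examples of actors and learning rates

**Actors.** A constant actor is monotone and slow, and gives TD(0). A greedy actor is monotone, responsive and greedy in the limit. With the action-value critic, it gives Q-learning.

For the action-value critic, take any steps $\beta=\beta_t(x)\ge0$ with $\sum_t\beta_t(x)=\infty$. Suppose a nonempty proper set $B$ leads by $\delta$ at time $t$, and omit $x$ from the notation.

- The *natural gradient* step [11] is $\pi_{t+1}\propto\pi_te^{\beta q_t}$, with $\pi_0>0$. It multiplies the odds of $B$ by at least $e^{\beta\delta}$.
- The *conservative* step [12] mixes $\pi_t$ with a greedy policy, giving the latter weight $\beta\le1$. It multiplies $\pi_t(B^c)$ by $1-\beta$.
- The *projected* step is $\pi_{t+1}=(\pi_t+\beta q_t-c)^+$, with $c$ normalizing. Either $\beta q_t-c\ge\beta\delta/2$ on $B$, or $\beta q_t-c\le-\beta\delta/2$ on $B^c$. In both cases $\pi_{t+1}(B^c)\le(\pi_t(B^c)-\beta\delta/2)^+$.

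All three are therefore monotone and responsive. Their steps need not decrease.

With the state-value critic, the actor can use the sampled TD error. Let $\pi_t\propto e^{\theta_t}$ and $b_t=(1-\zeta_t)\pi_t+\zeta_t/|\Omega|$, with $0<\zeta_t\to0$. At the visited state and sampled goal, set
$$\theta_{t+1}(x,\omega)=\theta_t(x,\omega)+\beta_t(x)\,\frac{R+\gamma Z_t(y)-Z_t(x)}{b_t(\omega\mid x)}.$$
Here $\beta_t(x)$ is $\mathcal F_t$-measurable and zero at unvisited states, with $\sum_t\beta_t(x)=\infty$ and $\sum_t\beta_t(x)^2/\zeta_t<\infty$. The conditional mean increment is $\beta_t(x)(q_t(x,\omega)-Z_t(x))$. The martingale part converges, since $Z_t$ is bounded by Lemma 1 below. While $B$ leads by $\delta$, its odds are thus multiplied by at least $\exp(\delta\sum_u\beta_u(x)-o(1))$. This actor is also monotone and responsive.

**Learning rates.** Let $a_t=(t+1)^{-p}$ with $1/2<p\le1$, and let $i_t$ be the visited index. Each of the following choices is 1-balanced and satisfies Assumption 1.

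1. Take $\alpha_t(i)=a_t\mathbf 1\{i_t=i\}$, when the conditional transition matrices of $(i_t)$ converge to an irreducible matrix with stationary law $\rho$. The Poisson equation writes $\mathbf 1\{i_t=i\}-\rho_i$ as a telescoping term plus a bounded martingale difference plus $o(1)$. Hence $\tau_i(s,t)=(\rho_i+o(1))\sum_{s\le u<t}a_u+o(1)$.
2. At a visit to $i$, use the sum of the $a_u$ since its previous visit, capped at 1. Suppose the wait ending at time $t$ is $O(t^\chi)$, with $\chi<2p-1$. Then $\tau_i(s,t)=\sum_{s\le u<t}a_u+o(1)$, and $\sum_t\alpha_t(i)^2=O(\sum_tt^{\chi-2p})$ is finite. Visits may depend on the actor.
3. Assume only that every index is visited infinitely often. Split time into blocks that end once all indices have been seen. Use rate $1/k$ at the first visit to each index in block $k$, and rate 0 otherwise.

## 4 Stability of feudal actor-critic learning

Our first result makes no convergence assumption on the low level.

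**Theorem 1 (Stability with respect to the low level).** *Let Assumption 1 hold and let the actor be monotone. Suppose that*

*(a) the rates are $\kappa$-balanced with $\kappa\gamma<1$; or (b) the actor is slow; or (c) the actor is greedy in the limit.*

*Then, w.p. 1:*

1. *$\limsup_t\|Z_t-Z^{\pi_t}\|\le C\varepsilon$;*
2. *if the actor is also responsive, $\limsup_t\|Z_t-Z^*\|\le C\varepsilon$.*

*With $d=|\mathcal X||\Omega|$, one may take*
$$C=\frac{2c_0K^d}{1-\gamma},\qquad K=\frac{3d(|\Omega|+2)}{1-\gamma},$$
*where $c_0=w(w+3|\Omega|+1)/(1-\kappa\gamma)$ in case (a) and $c_0=3/(1-\gamma)$ otherwise.*

The constant depends neither on the actor's steps nor on gaps between the values of goals. We prepare the proof with two lemmas. The first removes the noise and holds for every actor.

**Lemma 1.** *Under Assumption 1, w.p. 1 there is a sequence $Y_t$ with $Y_t-Z_t\to0$ and $\limsup\|Y_t\|\le H$ such that*
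$$Y_{t+1}(i)=(1-\alpha_t(i))Y_t(i)+\alpha_t(i)\big(F(\pi_t,Y_t)(i)+\xi_t(i)\big),\tag{2}$$
*where $\limsup\|\xi_t\|\le\varepsilon$. Moreover, $\limsup\|q_t-q(Y_t)\|\le\varepsilon$.*

*Proof.* Fix an index. Let $M_t$ be martingale differences whose conditional variances are bounded along almost every path, and filter them by $E_{t+1}=(1-\alpha_t)E_t+\alpha_tM_t$. The series $\sum\alpha_tM_t$ converges. Its tails $S_t=\sum_{u\ge t}\alpha_uM_u$ satisfy
$$E_{t+1}+S_{t+1}=(1-\alpha_t)(E_t+S_t)+\alpha_tS_t,$$
so $E_t\to0$.

Apply this first to the centered rewards, obtaining a vector sequence $N_t\to0$. The rest of each target is $\gamma$ times an average of entries of $Z_t$. Thus (1) applies to $Z_t-N_t$ with $c=r_{\max}+\sup_t\|N_t\|$, and $Z_t$ is bounded.

We may now filter the whole centered target, obtaining $E_t\to0$. Put $Y_t=Z_t-E_t$. Then $Y_{t+1}=(1-\alpha_t)Y_t+\alpha_tG_t$ coordinatewise, where $G_t$ is the mean target under $(r_t,P_t)$. Since $\|G_t\|\le r_{\max}+\gamma\|Y_t\|+o(1)$, estimate (1) gives $\limsup\|Y_t\|\le H$. Set $\xi_t=G_t-F(\pi_t,Y_t)$. The remaining bounds follow from the definition of $\varepsilon$ and from $b_t-\pi_t\to0$. ∎

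The second lemma says that if no score falls much, then neither does the average score of a monotone actor, however often the ranking changes.

**Lemma 2.** *For integers $u\in[s,t]$, let $p_u$ be probability vectors on $\Omega$, and let $g_u\in\mathbb R^\Omega$ have entries in a fixed interval of length $S$. Let $m,\Delta,\delta\ge0$, and suppose that:*

1. *$g_{u'}\ge g_u-m$ whenever $u'\ge u-1$;*
2. *if $B$ leads by $\Delta$ throughout a subinterval $[s',t']$, then $p_{t'}(B)\ge p_{s'}(B)-\delta$.*

*Then $\langle p_t,g_t\rangle\ge\langle p_s,g_s\rangle-|\Omega|(m+\Delta+\delta S)$.*

*Proof.* Fix $c\le\max g_s$. Put $B_1=\{g_s\ge c\}$, $s_1=s$ and $c_k=c-m-(k-1)(m+\Delta)$. We construct sets $B_k$ and times $s_k$ such that
$$g_u\ge c_k\text{ on }B_k\text{ for all }u\in[s_k,t],\qquad p_{s_k}(B_k)\ge p_s(B_1)-(k-1)\delta.$$
This holds for $k=1$. Let $u$ be the first time in $[s_k,t]$ at which some $\omega\notin B_k$ has $g_u(\omega)>c_k-\Delta$. If it exists, put $B_{k+1}=B_k\cup\{\omega\}$ and $s_{k+1}=\max(s_k,u-1)$. Hypothesis 1 preserves the first property. The second is preserved trivially if $u=s_k$, and otherwise because $B_k$ leads by $\Delta$ on $[s_k,u-1]$.

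For some $k\le|\Omega|$ no such $u$ exists, and then $B_k$ leads by $\Delta$ on $[s_k,t]$. Consequently,
$$p_t\big(g_t+|\Omega|(m+\Delta)\ge c\big)\ge p_s(g_s\ge c)-|\Omega|\delta.$$
This is trivial for $c>\max g_s$. Integrating in $c$ over the interval of length $S$ proves the claim. ∎

*Proof of Theorem 1.* We argue on a fixed sample path. Write $f_t=F(\pi_t,Y_t)$, and fix any $\sigma>\varepsilon$. At all large times, $Y_t$, $q(Y_t)$ and $f_t$ are bounded by $2H$, while $\|\xi_t\|\le\sigma$ and $\|q_t-q(Y_t)\|\le\sigma$. A lead of $3\sigma$ in $q(Y_t)$ is then a lead of $\sigma$ in $q_t$. By monotonicity,
$$B\text{ leads by }3\sigma\text{ in }q(Y_u)(x,\cdot)\text{ on }[s,t]\ \Longrightarrow\ \pi_t(B\mid x)\ge\pi_s(B\mid x)-o(1),\tag{3}$$
uniformly as $s\to\infty$. Define the *excess* of the critic over its target by
$$\mu_j=\limsup_t\,(Y_t(j)-f_t(j))^+.$$
Steps 1 and 2 show that $\max_j\mu_j\le c_0\varepsilon$. Steps 3 and 4 deduce the theorem.

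**Step 1: the excess under balanced rates.** Choose $i$ maximizing $\rho_i\mu_i$ and put $\mu=\mu_i$, so that $\max_j\mu_j\le w\mu$. We may assume $\mu>0$. Let
$$\lambda=\kappa\gamma(\mu+w\sigma),\qquad L=4H/\lambda.$$
In this step, $o(1)$ is uniform as $s\to\infty$ over windows with $\tau_i(s,t)\le L+1$. By balance, all clocks are bounded on such windows. From (2),
$$Y_t(j)-Y_s(j)\ge-(\mu_j+\sigma)\tau_j(s,t)-o(1)\ge-(\lambda/\gamma)\,\tau_i(s,t)-o(1).$$

For each $x$, apply Lemma 2 to $p_u=\pi_u(\cdot\mid x)$ and
$$g_u=q(Y_u)(x,\cdot)+\nu(\lambda/\gamma)\,\tau_i(s,u).$$
Hypothesis 1 holds with $m=o(1)$, by the preceding inequality on subwindows and because $\alpha_u\to0$. The added term does not change the ranking, so (3) gives hypothesis 2 with $\Delta=3\sigma$ and $\delta=o(1)$. The range $S$ is bounded. Passing from $v$ to $F$, we obtain
$$f_t(i)\ge f_s(i)-\lambda\tau_i(s,t)-3|\Omega|\sigma-o(1).\tag{4}$$

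For large $t$, let $s$ be the last time with $\tau_i(s,t)\ge L$. Then $s\to\infty$ and $\tau_i(s,t)\to L$. Put $\Pi_u=\prod_{u\le u'<t}(1-\alpha_{u'}(i))$, which equals $e^{-\tau_i(u,t)}+o(1)$ on this window. Unrolling (2) gives
$$Y_t(i)-f_t(i)=\Pi_s\big(Y_s(i)-f_t(i)\big)+\sum_{u=s}^{t-1}\alpha_u(i)\Pi_{u+1}\big(f_u(i)-f_t(i)+\xi_u(i)\big).$$
Bound the first bracket by $4H=\lambda L$, and the others by (4) on $[u,t]$. The resulting sum is a Riemann sum with vanishing mesh. Since $Le^{-L}+\int_0^Lze^{-z}\,dz=1-e^{-L}$,
$$\mu\le\lambda\big(1-e^{-4H/\lambda}\big)+(3|\Omega|+1)\sigma.\tag{5}$$
This holds for every $\kappa$. If $\kappa\gamma<1$, it implies $(1-\kappa\gamma)\mu\le(w+3|\Omega|+1)\sigma$. Letting $\sigma\downarrow\varepsilon$ gives $\max_j\mu_j\le c_0\varepsilon$.

**Step 2: the excess for slow or greedy actors.** Divide time into rounds starting at times $t_k$. Put $z_k=Z^{\pi_{t_k}}$ in case (b), and $z_k=Z^*$ in case (c).

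In case (b), the policy changes by $o(1)$ during a round, so $z_{k+1}-z_k\to0$. In case (c), the mean target $G_t=f_t+\xi_t$ satisfies $\limsup\|G_t-F^*(Y_t)\|\le\varepsilon$. In both cases, (1) applies to $Y_u-z_k$ with $c=\sigma$ in every late round. Iterating over rounds and letting $\sigma\downarrow\varepsilon$, we get
$$\limsup\|Y_t-Z^{\pi_t}\|\le\frac{\varepsilon}{1-\gamma}\ \text{ in (b)},\qquad\limsup\|Y_t-Z^*\|\le\frac{\varepsilon}{1-\gamma}\ \text{ in (c)}.\tag{6}$$
In either case, $\limsup\|f_t-Y_t\|\le(1+\gamma)\varepsilon/(1-\gamma)+2\varepsilon\le c_0\varepsilon$.

**Step 3: a small excess traps the critic.** Let $a\ge\sigma$ be any number with $a>\max_j\mu_j$.

At a late time $s$, order the goals at each state by decreasing $q(Y_s)$. In total there are at most $d-1$ gaps between consecutive scores. Hence there is a scale
$$\eta\in\{a,aK,\dots,aK^{d-1}\}$$
such that no gap lies in $(\eta,K\eta)$. Call a gap *small* if it is at most $\eta$, and *large* otherwise. Put
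$$A=\frac{|\Omega|+2}{1-\gamma},\qquad\mathcal R=\frac{K\eta}{3}=dA\eta.$$
If $B_k$ denotes the top $k$ goals at $x$, summation by parts gives
$$v(\pi,Y_s)(x)=\min_\omega q(Y_s)(x,\omega)+\sum_k\mathrm{gap}_k\;\pi(B_k\mid x).\tag{7}$$

Suppose $\|Y_u-Y_s\|\le\mathcal R$ on $[s,t]$. Every $B_k$ above a large gap then leads by $K\eta/3\ge3\sigma$ throughout. When $\pi_s$ is replaced by $\pi_t$ in (7), the large gaps lose $o(1)$ by (3), and the small gaps lose at most $(|\Omega|-1)\eta$. As $\eta\ge a$, for all sufficiently late $s$ we have
$$F(\pi_t,Y_s)\ge f_s-|\Omega|\eta\ge Y_s-(|\Omega|+1)\eta.$$
If also $Y_t\ge Y_s-A\eta$, then
$$f_t+\xi_t\ge Y_s-(|\Omega|+2+\gamma A)\eta=Y_s-A\eta.$$
By (2) and induction, $Y_t\ge Y_s-A\eta$ holds up to and including the first exit from the ball of radius $\mathcal R$ about $Y_s$.

At such an exit, some coordinate must therefore have *risen* by more than $dA\eta$, and none has fallen by more than $A\eta$. The sum $\sum_jY_t(j)$ has thus increased by at least $a$. Restart the argument at the exit time, with a new scale. Since $Y_t$ is bounded, there are finitely many exits. So there is a final pair $(s,\eta)$ with
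$$\|Y_t-Y_s\|\le\mathcal R\le K^da/3\qquad\text{for all }t\ge s.\tag{8}$$

**Step 4: locating the trap.** Use the final pair $(s,\eta)$. For each large gap, (3) implies that $\pi_t(B_k\mid x)$ converges. By (7) and (8), the upper and lower limits of each coordinate of $f_t$ differ by at most $|\Omega|\eta+2\mathcal R$. By (2) and Assumption 1, the limit points of $Y_t(j)$ lie in $[\liminf f_t(j)-\sigma,\ \limsup f_t(j)+\sigma]$. Hence
$$\limsup\|f_t-Y_t\|\le|\Omega|\eta+2\mathcal R+\sigma\le K^da.\tag{9}$$

Now let the actor be responsive. At each state, take the set above the first large gap, or $\Omega$ if there is none. Its probability tends to 1, and its scores at time $s$ are within $|\Omega|\eta$ of the maximum. Thus $\limsup\|F^*(Y_t)-f_t\|\le|\Omega|\eta+2\mathcal R$, and
$$\limsup\|F^*(Y_t)-Y_t\|\le2K^da.\tag{10}$$

The distance to the fixed point of a $\gamma$-contraction is at most the residual divided by $1-\gamma$. Taking $a=c_0\sigma$ in (9) and (10), and letting $\sigma\downarrow\varepsilon$, proves both assertions. ∎

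For TD(0) and Q-learning, (6) gives the much smaller constant $1/(1-\gamma)$. No such bound holds for actor-critic methods, even with separated time scales.

**Theorem 2 (Exponential sensitivity).** *Let $1/2<\gamma<1$, $1<\Lambda<2\gamma$, $n\ge1$ and $0<\varepsilon\le\Lambda^{-n}$. There is a hierarchy with $2n+3$ states, two goals, one-step episodes, rewards in $[-1,0]$ and low-level error $\varepsilon$ in which the following holds. An action-value critic with equal rates at all indices, satisfying Assumption 1, and a slow, responsive, asynchronously updated natural gradient actor have*
$$\limsup_t\|Z_t-Z^*\|\ge\gamma\Lambda^{n-1}\varepsilon\qquad\text{w.p. 1}.$$

*Proof.* Put $D_k=\Lambda^k\varepsilon$ and $g_k=(\Lambda-\gamma)D_{k-1}$. Then $0<g_k<\gamma D_{k-1}$ and $g_k+\gamma D_{k-1}=D_k$.

The states are $(k,j)$, for $0\le k\le n$ and $j\in\{0,1\}$, and an absorbing state with zero reward. From layer $k\ge1$, goal 0 leads to $(k-1,0)$ with reward 0, and goal 1 leads to $(k-1,1)$ with reward $-g_k$. From layer 0, both goals lead to the absorbing state, and the low level chooses between primitive actions with rewards 0 and $-1$. The reference policy always chooses reward 0, so every optimal state value is 0.

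Use $\alpha_t=(t+1)^{-2/3}$ at all indices. An actor update has step $1/(t+1)$, so the actor is slow. In layer 0 and at the absorbing state the two goals are equivalent, and we always update the actor there.

To *train* any other state, update it alone among those states, with the low level held fixed. Stop once the steps used sum to at least 1 and its currently better goal has probability at least $1-\zeta$. If one goal is strictly better, training ends w.p. 1. Indeed, if it did not, (6) with the fixed low level as reference would make that goal lead at all large times.

We define a procedure $\mathrm{Set}(k,j)$. After it, under the current low level, $(k,j)$ has value $-D_k+O(\zeta)$ and $(k,1-j)$ has value $O(\zeta)$. For $k=0$, let the low level choose reward $-1$ with probability $\varepsilon$ at $(0,j)$, and never at $(0,1-j)$. For $k\ge1$:

1. Run $\mathrm{Set}(k-1,0)$. Up to $O(\zeta)$, goals 0 and 1 in layer $k$ are worth $-\gamma D_{k-1}$ and $-g_k$. Train $(k,j)$, which adopts goal 1.
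2. Run $\mathrm{Set}(k-1,1)$. Up to $O(\zeta)$, the goals are now worth $0$ and $-D_k$. Train $(k,1-j)$, which adopts goal 0.

For small $\zeta$, the stated values follow by induction, from any starting policy with full support.

Repeat $\mathrm{Set}(n,0)$ forever with $\zeta\downarrow0$. After each run, pause until the critic is within $\zeta$ of the current action values, which happens by (6). At the ends of the pauses, $Z_t((n,0),1)\to-D_n$, whereas $Z^*((n,0),1)=-g_n$. The difference is $\gamma D_{n-1}$. Every state receives actor steps with infinite sum, so the actor is responsive. ∎

## 5 Convergence of feudal actor-critic learning

We now let the low level converge, at any rate and to any policy. The boundary case $\kappa\gamma=1$ is then covered as well.

**Theorem 3 (Convergence of feudal actor-critic learning).** *Let $\pi_t^l\to\pi^l$ w.p. 1, let Assumption 1 hold, and let the actor be monotone. Suppose that the rates are $\kappa$-balanced with $\kappa\gamma\le1$, or that the actor is slow, or that it is greedy in the limit. Then, w.p. 1:*

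1. *$Z_t$ converges and $Z_t-Z^{\pi_t}\to0$;*
2. *if the actor is also responsive, $Z_t\to Z^*$, and the probability that $\pi_t$ gives to suboptimal goals tends to zero at every state.*

*Proof.* Here $\varepsilon=0$. We first show that the excess vanishes. For slow or greedy actors this is Step 2 above. For balanced rates, suppose $\mu>0$ and let $\sigma\downarrow0$ in (5). This gives
$$\mu\le\kappa\gamma\mu\big(1-e^{-4H/(\kappa\gamma\mu)}\big)<\mu,$$
a contradiction.

Steps 3 and 4 therefore apply with every $a=\sigma>0$. By (8), $Y_t$ is a Cauchy sequence, and (9) completes assertion 1. For a responsive actor, (10) gives $Z_t\to Z^*$. The scores then converge to the optimal action values. At each state, the set of optimal goals eventually leads by a fixed margin, so its probability tends to 1. ∎

A constant actor gives the prediction part of [5, Theorem 2], and a greedy actor gives the control part, under the same conditions on the rates. For actors between these extremes, the threshold cannot be raised.

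**Theorem 4 (Exactness of the threshold).** *Let $\gamma\in(0,1)$ and $\kappa>1/\gamma$. For either critic, there are a deterministic hierarchy with one-step episodes and a fixed low level, $\kappa$-balanced rates satisfying Assumption 1, an initialization, and a monotone, responsive actor such that $Z_t$ does not converge and $\pi_t$ is never optimal.*

*Proof.* We build a periodic orbit in continuous time and then discretize it.

**Step 1: a sawtooth target.** Choose $\lambda\in(1,\kappa\gamma)$, and then $L$ with $1-L/(e^L-1)>\lambda/(\kappa\gamma)$. For a large integer $n$, put $h=L/n$. Define an $L$-periodic function by
$$W(u)=-ph-\lambda(u-ph),\qquad u\in[ph,(p+1)h),\quad 0\le p<n.$$
Let $U$ be the continuous $L$-periodic solution of
$$U'=W-U\ \text{ on }[0,L-h),\qquad U'=-\lambda/\gamma\ \text{ on }[L-h,L).$$
It exists because the period map is affine with slope $e^{-(L-h)}<1$.

Compare $U$ with $\bar U(u)=1-u-Le^{-u}/(1-e^{-L})$, which solves $\bar U'=-u-\bar U$ and has $\bar U(0)=\bar U(L)$. The difference $D=U-\bar U$ satisfies $D'=-D+O(h)$ on $[0,L-h)$, and changes by $O(h)$ on the last piece. Periodicity gives $D=O(h)$. Hence, uniformly on $[0,L)$,
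$$U(u)-W(u)=1-\frac{Le^{-u}}{1-e^{-L}}+O(h).$$
Fix $n\ge2$ so large that
$$U-W<1/\gamma\ \text{ on }[0,L),\qquad U-W>\lambda/(\kappa\gamma)\ \text{ on }[L-h,L).\tag{11}$$
Define a periodic rate by $\varrho=1$ on $[0,L-h)$ and $\varrho=\lambda/(\gamma(U-W))$ on $[L-h,L)$. Then $1\le\varrho\le\kappa$ and $U'=\varrho\,(W-U)$.

**Step 2: the hierarchy.** Let $\mathcal X=\Omega=\mathbb Z_n$. Goal $k$ takes state $j$ to state $k$, with reward
$$r(j,k)=-ph-\gamma U(-h),\qquad p=(k-j-1)\bmod n.$$
Let every state choose goal $k$ during $[(k-1)h,kh)$, modulo $L$. Put $V_j(u)=U(u-jh)$. On that interval, the definitions give $r(j,k)+\gamma V_k(u)=W(u-jh)$. Therefore
$$V_j'(u)=\varrho(u-jh)\big(r(j,k)+\gamma V_k(u)-V_j(u)\big).\tag{12}$$
This is the state-value critic in continuous time, and $V$ is a nonconstant periodic solution.

Every switch of goal raises the score by at least $(\lambda-1)h$, because every jump of $W$ is upward by at least that amount. Moreover, the switch at time $jh$ is strictly greedy at state $j$. The new goal $j+1$ has score 0, while a goal with $p\ge1$ has score
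$$-ph+\gamma\big(U(L-h-ph)-U(L-h)\big)=-ph+\gamma\int_{L-h-ph}^{L-h}(U-W)\,du<0,$$
by (11).

**Step 3: discretization.** In period $m=1,2,\dots$, use a grid of mesh $h/(Nm^2)$. Denote the grid points by $u_t$ and the meshes by $h_t$. Set $\alpha_t(j)=h_t\varrho(u_t-jh)$ and $Z_0=V(0)$. Then $\sum h_t=\infty$ and $\sum h_t^2=O(1/N)$. For large $N$, the rates lie in $[0,1]$, satisfy Assumption 1 and are $\kappa$-balanced with equal weights.

Under the scheduled goals, the critic is Euler's scheme for (12). Each update is nonexpansive and has local error $O(h_t^2)$, so $\sup_t\|Z_t-V(u_t)\|=O(1/N)$. For large $N$, all the strict comparisons of Step 2 persist, and $Z_t$ does not converge.

Define the actor at state $j$ as follows. It starts with goal 1. At times congruent to $jh$ modulo $L$, it selects a greedy goal. At other multiples of $h$, it adopts the next scheduled goal if that goal has a strictly higher score. It never moves to a goal with a lower score, and it is greedy infinitely often. It is thus monotone and responsive. By the strict comparisons, it follows the schedule.

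The largest reward is the same at all states and is attained only by $j\mapsto j+1$, which is therefore the unique optimal policy. Each $\pi_t$ chooses a single goal at all states, so it is not optimal.

Finally, the table $\tilde Z_t(j,k)=r(j,k)+\gamma Z_t(k)$ obeys the action-value recursion with rates $\tilde\alpha_t(j,k)=\alpha_t(k)$, and it has the same scores. This gives the example for the other critic. ∎

## 6 Discussion

**Extension to $n$-level hierarchies.** The proofs of Theorems 1 and 3 see the lower levels only through $(r_t,P_t)$ and the variance bound. If a level satisfies assertion 2 of Theorem 3 and has a unique optimal decision at each state, its policy converges. The theorem then applies to the level above. When these conditions hold at each level, induction gives convergence of the whole hierarchy, with no relation between the rates of different levels.

**Comparison with previous results.** The closest result is [5, Theorem 2], which Theorem 3 contains. Its journal extension [6] studies Q-learning with converging dynamics or features, and a related induction over levels appears in [9]. Manenti and Iannelli [17] analyze interdependent levels that both use Q-learning, on separated time scales. We allow any dependence of the low level on the past, but we do not prove that it converges.

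In a fixed environment, Konda and Borkar [13] treat a slow actor, and Bhatnagar, Borkar and Guin [3] a slow critic. Both impose regularity on the update frequencies of actor and critic. Recent works give finite-time guarantees for policy updates with one-step critics [16, 14, 7], including single-time-scale off-policy methods [10]. They concern a fixed environment and specified families of updates and steps. Our results are asymptotic and do not improve their rates. They add a changing and possibly non-convergent environment, a class of actors with arbitrary asynchronous steps, and the exact tolerance of that class to fluctuating critic rates.

Several ingredients have precedents. The noise filtering in Lemma 1 is standard [1]. Definition 1 is modeled on Borkar's condition of limiting relative rates [4], and rescaling steps to equalize rates is a known device [15]. Controlling one side of the Bellman residual first is Tsitsiklis's strategy for synchronous optimistic policy iteration [18]. Monotone convergence from a nonnegative residual is classical [19, 1, 16]. Lemma 2 and the choice of scales in Step 3 of Theorem 1 are what make these ideas survive errors that are not summable. Our examples are in the tradition of Williams and Baird [19], whose cycles Bertsekas and Yu [2] remove by modifying the algorithm.

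## 7 Conclusion

For tabular one-step critics with Robbins–Monro rates over a convergent low level, $\kappa$-balance guarantees convergence to the optimal values for every monotone, responsive actor exactly when $\kappa\gamma\le1$. Below the threshold, a persistent low-level error causes at most a proportional high-level error, although the factor can be exponential in the number of states.

The threshold is exact for the class, and a particular actor may tolerate more fluctuation. The ordinary softmax policy gradient, unlike the natural one, can move probability away from the best of three goals, and we make no claim about it. Finite-time rates and function approximation are also outside our results.
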